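# Separating Random Walks with Few Landmarks: High-Precision Resistance Distance Labels on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Resistance distance is hardest to compute on graphs with a large condition number $\kappa$, such as road networks. Local algorithms pay a polynomial in $\kappa$, sketches pay a polynomial in the inverse error $1/\epsilon$, and exact indexes pay for the treewidth. We show that a different parameter governs the problem: the number $\xi$ of vertices in the largest expander minor of the graph.

Our main result is a separator theorem for random walks. In every graph, with arbitrary edge weights, $\xi\cdot\mathrm{polylog}(n/\epsilon)$ landmark vertices intercept, except with probability $\epsilon$, any round trip between the two sides of a balanced partition with a small buffer. Conversely, on every graph $\Omega(\xi)$ landmarks are necessary for some edge weights and vertex distribution. On planar graphs, polylogarithmically many vertices therefore block random walks, although $\sqrt n$ may be needed to block paths.

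We use the theorem to build vertex labels of size $\tilde O(\xi)$ in $\tilde O(\xi m)$ time. The labels of two vertices give their resistance distance in $\tilde O(\xi)$ time. These bounds are independent of $\kappa$ and polylogarithmic in $1/\epsilon$. We also prove that polylogarithmic labels exist only when $\xi$ is polylogarithmic.

## 1 Introduction

The resistance distance (RD) $r(s,t)$ measures how well two vertices are connected when all routes between them are counted. It is the commute time between $s$ and $t$ divided by the volume of the graph. It is used in sparsification, clustering, link prediction and robust routing. These applications ask for the RD of many pairs, so solving one linear system per pair is too slow.

Yang, Lin, Li, Liao and Wang [1] observed that existing RD algorithms deteriorate on road networks, where $\kappa$ is large. They asked how far the dependence on $\kappa$ can be weakened. For algorithms without preprocessing there is now a firm limit: Cui, Wei and Yang [2] proved that the worst-case number of graph queries is $\tilde\Theta(\min\{m,\kappa\epsilon^{-2/3}\})$. Fast queries on ill-conditioned graphs therefore need an index.

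There are two standard ways to build one. Sketches [6, 8] have size polynomial in $1/\epsilon$. Separator-based indexes [3] are exact, but store $\Omega(\sqrt n)$ numbers per vertex even on a square grid. Landmark methods [4, 5] suggest a third way: choose a few vertices that random walks tend to hit, and route the computation through them. A landmark set does not have to meet every path. It only has to meet almost every walk. This raises a structural question: *how many vertices are needed to separate a graph for random walks?*

We answer this question for every graph, up to logarithmic factors. Let $\xi$ be the number of vertices in the largest expander minor (Definition 2.3).

- **Separators (Theorems 3.2 and 5.1).** For all edge weights and vertex distributions, $\tilde O(\xi)$ landmarks suffice. For some weights and distribution, $\Omega(\xi)$ are necessary. Expander minors are thus the only obstruction to separating random walks. Grid minors, which obstruct ordinary separators, are harmless.
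- **Labels (Theorems 4.1 and 5.2).** Every graph has high-precision RD labels of size $\tilde O(\xi)$, computable in $\tilde O(\xi m)$ time. On every graph, any labeling scheme needs $\tilde\Omega(\sqrt\xi)$ bits for some weights.

Up to a constant, $\xi$ is at most the treewidth, and it is often far smaller. It is $O(1)$ for planar graphs, $O(h^2\log h)$ for $K_h$-minor-free graphs, and $O(\sqrt{c+1})$ for a road network with $c$ overpasses. Our algorithm works through calls to a Laplacian solver. It needs no embedding, no tree decomposition and no knowledge of $\xi$.

The key step is an inequality that holds in every graph. Suppose that no vertex is likely to be visited by a walk between two random endpoints. Then the streamlines of two such walks rarely meet. Many disjoint streamlines form an expander minor, so a graph without a large expander minor always contains a good landmark.

The results are theoretical. The constants and logarithmic factors are large, and we report no experiments.

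## 2 Preliminaries

### 2.1 Notations and Concepts

Let $G=(V,E,w)$ be a connected simple undirected graph with $n\ge2$ vertices, $m$ edges and positive weights. Its Laplacian is given by $(Lf)(u)=\sum_v w_{uv}(f(u)-f(v))$, and $r(s,t)=(e_s-e_t)^TL^\dagger(e_s-e_t)$. The random walk moves from $u$ to $v$ with probability proportional to $w_{uv}$.

For $X\subsetneq V$, let $g_X$ be the inverse of the principal submatrix $L_X$, extended by zero. Then $g_X(x,y)$ is the expected number of visits to $y$ by a walk from $x$ before it leaves $X$, divided by the weighted degree of $y$. The probability that a walk from $u$ hits $z\in X$ before leaving $X$ is
$$p^X_z(u)=g_X(u,z)/g_X(z,z).$$
For any vertex $o$ and $g=g_{V\setminus\{o\}}$,
$$r(s,t)=g(s,s)+g(t,t)-2g(s,t).\tag{1}$$

**Definition 2.1.** For $x,y\in X$, put
$$\rho_X(x,y)=\frac{g_X(x,y)}{\sqrt{g_X(x,x)\,g_X(y,y)}},\qquad \ell_X(x,y)=-\ln\rho_X(x,y).$$
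If $x$ or $y$ is outside $X$, put $\rho_X=0$ and $\ell_X=\infty$. We call $\ell_X$ the *round-trip distance*.

The name comes from the identity $\rho_X(x,y)^2=p^X_y(x)\,p^X_x(y)$. This is the probability that a walk from $x$ visits $y$ and returns to $x$ without leaving $X$. The distance $\ell_X$ is a symmetrized form of the Green metric [14]. We omit $X$ when it is clear.

**Lemma 2.2.**

(a) The quantities $g_X$, $p^X_z$ and $\rho_X$ do not increase when $X$ shrinks.

(b) For $z\in X$, $g_{X\setminus\{z\}}(x,y)=g_X(x,y)-p^X_z(x)g_X(z,y)$. Hence $\ell_X$ satisfies the triangle inequality.

(c) If $Y\subseteq X$, $\ell_X(x,y)\ge1$ and $g_Y(x,y)\le g_X(x,y)/2$, then $\ell_Y(x,y)\ge\ell_X(x,y)+1/5$.

**Definition 2.3.** Fix $\alpha=2^{-16}$. A graph is an *expander* if every set $A$ of at most half its vertices has at least $\alpha|A|$ neighbors outside $A$. Let $\xi=\xi(G)$ be the largest number of vertices of an expander that is a minor of $G$.

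This parameter ignores the weights. Classical separator theorems bound it.

**Proposition 2.4.** The parameter $\xi$ is $O(k+1)$ for graphs of treewidth $k$ or genus $k$. It is $O(h^2\log h)$ for $K_h$-minor-free graphs, and $O(\sqrt{c+1})$ for graphs drawn in the plane with $c$ crossings.

In statements about running time, the weights lie in $[1,W]$ and we count arithmetic operations. The notation $\tilde O$ hides factors polylogarithmic in $nW/\epsilon$. "With high probability" means with failure probability $n^{-c}$ for any desired constant $c$. Under this weight assumption, $1/(nW)\le g_X(u,u)\le n$ for $u\in X$, and the eigenvalues of $L_X$ lie in $[n^{-2},2nW]$.

Let $m_X$ be the number of edges with an end in $X$. We use two known algorithms, each correct with high probability.

- **(T1)** For a vector $b$, one can compute $g_Xb$ with entrywise error $\zeta\|b\|_2$ in $\tilde O(m_X\log(1/\zeta))$ time [7].
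- **(T2)** One can estimate all values $g_X(u,u)$ within a factor $1.1$ in $\tilde O(m_X)$ time [6]. These values are RDs in the graph with $V\setminus X$ contracted to one vertex.

### 2.2 Existing Methods and Their Defects

Table 1 compares the main approaches.

**Table 1.** Methods for pairwise RD queries. The sketch has relative error $\epsilon$. The parameter $\mathrm{ht}$ is the height of the tree used by TreeIndex, and is at least the treewidth.

| Method | Preprocessing | Index size | Query |
|---|---|---|---|
| Lanczos Iteration [1] | none | none | $\tilde O(\sqrt\kappa\, m)$ |
| Laplacian solver [7] | none | none | $\tilde O(m)$ |
| Local estimation [2] | none | none | $\tilde\Theta(\min\{m,\kappa\epsilon^{-2/3}\})$ graph queries |
| Sketch [6] | $\tilde O(m/\epsilon^2)$ | $\tilde O(n/\epsilon^2)$ | $\tilde O(1/\epsilon^2)$ |
| TreeIndex (exact) [3] | $O(n\,\mathrm{ht}^2d_{\max})$ | $O(n\,\mathrm{ht})$ | $O(\mathrm{ht})$ |
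| **Section 4, all graphs** | $\tilde O(\xi m)$ | $\tilde O(\xi n)$ | $\tilde O(\xi)$ |
| **Section 4, $K_h$-minor-free** | $\tilde O(h^2m)$ | $\tilde O(h^2n)$ | $\tilde O(h^2)$ |

**Sketches.** Random projection [6] works on every graph, and the space can be reduced to $\tilde O(n/\epsilon)$ [8]. At precision $1/n$, neither bound improves on a table of all pairs.

**Exact indexes.** TreeIndex [3] uses the fact that every walk between the two sides of a vertex separator meets the separator. It is effective in practice, but its labels are at least as large as the treewidth.

**Landmarks.** Liao et al. express RD through one landmark [4] or a set of landmarks [5]. The walks that avoid the landmarks are estimated at query time, which is slow on road networks [1, 3]. We show how to choose landmarks for which those walks are provably negligible.

## 3 A Novel Landmark Separator Theorem

### 3.1 The Main Result

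**Definition 3.1.** Let $\nu$ be a probability distribution on $V$. A set $S$ is an *$(\epsilon,\delta)$-landmark separator* for $\nu$ if $V\setminus S$ has a partition $A,B,C$ such that:

1. $\nu(A)\le0.9$, $\nu(B)\le0.9$ and $\nu(C)\le\delta$;
2. for all $x\in A$ and $y\in B$, a walk from $x$ visits $y$ and returns to $x$ without meeting $S$ with probability at most $\epsilon$.

Walks move freely through the buffer $C$, and only $S$ stops them. When the weights lie in $[1,W]$ we have $p_y(x)^2\le n^2W\rho(x,y)^2$, so for small $\epsilon$ one-way trips are blocked as well.

**Theorem 3.2.** For every graph with arbitrary positive weights, every $\nu$, and all $\epsilon,\delta\in(0,1)$, there is an $(\epsilon,\delta)$-landmark separator of size
$$O\big(\xi\,\delta^{-2}\log^6n\,\log^2(n/\epsilon)\big).$$

We first find one good landmark. We then add landmarks until most pairs are far apart in round-trip distance, and finally cut the resulting metric. All omitted proofs are in the appendix.

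### 3.2 Finding One Landmark

Fix $X\subsetneq V$ and $D\ge1$. For $g(x,y)>0$ and $z\in X$, define
$$q_{xy}(z)=\frac{g(x,z)\,g(z,y)}{g(z,z)\,g(x,y)}\in[0,1].$$
By Lemma 2.2(b), making $z$ a landmark multiplies $g(x,y)$ by $1-q_{xy}(z)$. So $q_{xy}(z)$ is the fraction, by weight, of the walks from $x$ to $y$ that visit $z$.

Let $0<\Delta\le1$. Call sets $Z_1,\dots,Z_k\subseteq X$ with centers $z_1,\dots,z_k\in X$ a *$\Delta$-separated family* if:

- **(S1)** $\rho(u,z_i)^2\ge e^{-3}$ for all $i$ and all $u\in Z_i$;
- **(S2)** any two distinct indices can be named $i,j$ so that $p_{z_i}(u)\ge e^{\Delta}p_{z_i}(v)$ for all $u\in Z_i$ and $v\in Z_j$.

The first lemma replaces the walks from $x$ to $y$ by the streamlines of their net current. Streamlines meet few sets of any separated family.

**Lemma 3.3.** If $\ell(x,y)\le D$, there is a random $x$–$y$ path $P_{xy}$ in $X$ such that every $\Delta$-separated family satisfies
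$$\sum_i\Pr[P_{xy}\cap Z_i\ne\emptyset]\le\frac{220}{\Delta}\Big(D\sum_iq_{xy}(z_i)\Big)^{1/2}.$$

Now draw $x,y$ independently from a distribution $\nu$ on $V$. Let $\Pi$ be a set of ordered pairs with
$$\Pr[(x,y)\in\Pi]\ge1/8\qquad\text{and}\qquad \ell\le D\ \text{ on }\Pi.\tag{2}$$
Let $P$ be $P_{xy}$ if $(x,y)\in\Pi$, and empty otherwise. Let $P'$ be an independent copy of $P$, with its own endpoints. Put
$$\bar q=\max_{z\in X}\mathbb E\big[q_{xy}(z)\,\mathbf 1_\Pi(x,y)\big],\qquad p_\cap=\Pr[P\cap P'\neq\emptyset].$$

**Lemma 3.4.** $p_\cap=O(\bar q\,D\log^3n)$.

**Lemma 3.5.** $p_\cap=\Omega(1/\xi)$.

Lemma 3.5 follows the approach of Biswal, Lee and Rao [12], who obtain minors from flows with few intersections. The two lemmas immediately give our key statement.

**Theorem 3.6.** There is an absolute constant $c_0\in(0,1)$ with the following property. Whenever (2) holds, some $z\in X$ satisfies
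$$\mathbb E[q_{xy}(z)\mathbf 1_\Pi(x,y)]\ \ge\ \gamma:=\frac{c_0}{\xi D\log_2^3n}.$$

### 3.3 From One Landmark to a Separator

Algorithm 1 works in rounds. Let $X$ be the set of non-landmarks at the start of a round, and let $Y\subseteq X$ be the current set. The *score* of $z\in Y$ is
$$\sigma_Y(z)=\mathbb E_{x,y\sim\nu}\left[\frac{p^Y_z(x)\,g_Y(z,y)}{g_X(x,y)+e^{-D}\sqrt{g_X(x,x)g_X(y,y)}}\right].\tag{3}$$
Pairs outside $X\times X$ contribute zero, and $\sigma_Y(z)=0$ for $z\notin Y$. Each round lowers all scores by the sample-and-prune technique of [21].

> **Algorithm 1: Landmarks$(U,\nu,D)$**
> 1. Let $Y$ be $U$ with $O(\log n)$ independent samples from $\nu$ removed.
> 2. Perform $\lceil80D\rceil$ rounds. In each round, set $X\leftarrow Y$ and $Z\leftarrow Y$, and repeat the following $O(\log n)$ times or until $Z$ is empty:
>    - Remove from $Y$ a batch of $\lceil32/\gamma\rceil$ independent uniform samples from $Z$.
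>    - Estimate all scores $\sigma_Y(z)$ from $O(\gamma^{-1}\log n)$ fresh pairs.
>    - Delete from $Z$ the vertices whose estimate is below $\gamma/8$.
> 3. Return $S=U\setminus Y$.

**Lemma 3.7.** For all $U\subsetneq V$, $\nu$ and $D\ge1$, there is a set $S\subseteq U$ with $|S|=O(\xi D^2\log^4n)$ and
$$\Pr_{x,y\sim\nu}[\ell_{U\setminus S}(x,y)\le D]\le1/3.$$
If $\nu$ is uniform on $U$, such a set can be found with high probability in $\tilde O(\xi D^3m_U)$ time, without knowing $\xi$.

To cut the metric, we use the exponential shifts of Miller, Peng and Xu [13]. Two linear solves replace their shortest-path computation. For $\eta,\delta\in(0,1/100]$, set
$$\lambda=\ln(5n/\eta),\qquad\beta=\delta/\lambda,\qquad D=2\beta^{-1}\ln(n/\delta).\tag{4}$$

> **Algorithm 2: Split$(X,\eta,\delta)$**
> 1. Give each $v\in X$ an independent uniform sign and an independent exponential shift $\tau_v$ of rate $\beta$. Estimate $g_X(v,v)$ by $\hat g(v)$ using (T2).
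> 2. Define $f_\pm=\sum_{v\text{ of sign }\pm}e^{\tau_v}\hat g(v)^{-1/2}g_X(\cdot,v)$ and $\psi_\pm=f_\pm/(f_++f_-)$ on $X$.
> 3. Compute $\hat\psi_+$ within $\eta/2$ of $\psi_+$, and put $\hat\psi_-=1-\hat\psi_+$.
> 4. Return $X_\pm=\{u\in X:\hat\psi_\pm(u)\ge\eta\}$. The *home* of $u$ is $X_+$ if $\hat\psi_+(u)\ge1/2$, and $X_-$ otherwise.

**Lemma 3.8.** Suppose $\Pr_{x,y\sim\nu}[\ell_X(x,y)\le D]\le1/3$. Then:

(a) Each $x\in X$ lies in its home, and $\rho_X(x,z)^2\le4\eta$ for every $z$ outside that home.

(b) Each vertex lies in $X_+\cap X_-$ with probability at most $\delta$.

(c) $\mathbb E[\nu(X_+)^2+\nu(X_-)^2]\le3/4$.

Algorithm 2 takes $\tilde O(Dm_X)$ time with high probability.

Theorem 3.2 follows by applying Lemma 3.7 and then Lemma 3.8.

## 4 A Novel Landmark Labeling Method

### 4.1 The Labeling Algorithm

We apply the separator recursively, placing each buffer vertex in both subproblems. Consider one subproblem $U$, with landmarks $S$ and $X=U\setminus S$. For $z\in S$, let $\pi_z(x)$ be the probability that $z$ is the first vertex outside $X$ on a walk from $x$. The strong Markov property gives the landmark identity (compare [5]):
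$$g_U(x,y)=\sum_{z\in S}\pi_z(x)\,g_U(z,y)+g_X(x,y).\tag{5}$$
By Lemma 3.8(a), the last term barely changes when $X$ is replaced by the home of $x$. We can therefore expand it again in that subproblem.

> **Algorithm 3: Labels$(G,\epsilon)$**
> 1. Set $\Lambda=\Theta(\log n)$, $\delta=1/(100\Lambda)$ and $\eta=(\epsilon/(16\Lambda n^2))^2$. Define $D$ by (4). Fix a vertex $o$ and create a root node with set $V\setminus\{o\}$.
> 2. Process each node of depth less than $\Lambda$ with a nonempty set $U$. Find $S$ by Lemma 3.7, with $\nu$ uniform on $U$. The children are the two sets returned by Split$(U\setminus S,\eta,\delta)$.
> 3. For each node, each $u\in U$ and each $z\in S$, store $\pi_z(u)$ and $g_U(z,u)$ in the label of $u$. Also store which child is the home of $u$.

The *home path* of $x$ starts at the root and follows the homes of $x$ until $x$ becomes a landmark. A query computes
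$$\tilde g(x,y)=\sum_{(U,S)\text{ on the home path of }x}\ \sum_{z\in S}\pi_z(x)\,g_U(z,y).\tag{6}$$
Nodes with $y\notin U$ contribute zero, so only the labels of $x$ and $y$ are needed. The label of $o$ is empty. Following (1), the answer is $\tilde r(s,t)=\tilde g(s,s)+\tilde g(t,t)-2\tilde g(s,t)$.

### 4.2 Analysis of the Labeling Algorithm

**Theorem 4.1.** Let the weights lie in $[1,W]$ and let $\epsilon\in(0,1)$. With high probability, Algorithm 3 runs in $\tilde O(\xi m)$ time and its output has the following properties.

1. Every label has $O(\xi\log^{10}n\,\log^2(n/\epsilon))$ entries of $O(\log(n/\epsilon))$ bits.
2. For all $s,t$, the value $\tilde r(s,t)$ is computed from the two labels in time linear in their number of entries, and $|\tilde r(s,t)-r(s,t)|\le\epsilon$.

**Understanding the result.** Since $r(s,t)\ge1/(nW)$ for $s\neq t$, relative error costs only logarithmic factors. On a graph with a fixed excluded minor and polynomial weights, labels of polylogarithmic size thus give every RD to any inverse-polynomial precision. Shortest paths behave differently: exact distance labels need polynomially many bits even on unweighted planar graphs [20].

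**Road networks.** The proof approximates every entry of $g=g_{V\setminus\{o\}}$. The electric $s$–$t$ flow on an edge $uv$ is
$$w_{uv}\big(g(u,s)-g(u,t)-g(v,s)+g(v,t)\big).$$
This flow drives the robust routing application in [1]. On a network with $c$ overpasses, it can be evaluated for any $s,t$ and any edge in $\tilde O(\sqrt{c+1})$ time.

## 5 Lower Bounds

Both lower bounds hold for each individual graph. The first shows that Theorem 3.2 is tight up to logarithmic factors. Its construction gives heavy weights to the edges inside the branch sets of an expander minor.

**Theorem 5.1.** Every connected graph has weights in $[1,2n^3]$ and a distribution $\nu$ for which every $(n^{-15},\alpha/40)$-landmark separator has at least $\alpha\xi/40$ vertices.

The second bound applies to all labeling schemes, whether or not they use landmarks.

**Theorem 5.2.** Fix a connected graph $G$. Suppose that, for all weights in $[1,n^{11}]$, a scheme assigns labels from which every $r(s,t)$ can be decoded within $n^{-10}$. The decoder sees $G$ without its weights, the vertices $s,t$, and their two labels. Then some label has $\Omega(\sqrt{\xi/\log\xi})-O(1)$ bits.

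Theorems 4.1 and 5.2 give a characterization. A family of graphs has polylogarithmic RD labels, for all polynomial weights and inverse-polynomial errors, if and only if $\xi$ is polylogarithmic on that family.

## 6 Related Work

**RD data structures.** Goranci, Henzinger and Peng [17] maintain RD on graphs with small separators in $\tilde O(\sqrt n/\epsilon^2)$ time per operation. Goranci et al. [18] obtain subpolynomial time on general graphs under edge insertions, for $\epsilon\ge1/\mathrm{polylog}\,n$. Our index is static and targets much smaller errors. Equation (6) resembles the portal-based distance labels of Thorup [19], with a sum in place of a minimum.

**Compression of Green functions.** Bebendorf and Hackbusch [15] proved that inverses of elliptic finite element matrices have hierarchical low-rank approximations. Schäfer, Sullivan and Owhadi [16] proved exponential screening after conditioning on well-spread measurements. These are the closest analytic precedents for Theorem 3.2. They rely on Euclidean geometry, and their constants depend on the ellipticity of the operator.

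**Minors and separators.** Ordinary separator theorems [9, 10, 11] cannot go below $\sqrt n$ on grids. Biswal, Lee and Rao [12] used intersecting flows to bound eigenvalues of minor-free graphs. We apply their principle to the currents of Lemma 3.3, and extract the expander by a pruning argument in the spirit of Krivelevich [22].

## 7 Conclusion

The largest expander minor determines, up to logarithmic factors, how many landmarks are needed to separate random walks. This yields high-precision RD labels of size $\tilde O(\xi)$ on every graph, with no dependence on the condition number. Two questions remain open. One is the gap between $\sqrt\xi$ and $\xi$ for unrestricted labels. The other is whether the constants and logarithmic factors can be reduced enough for practical use.

## A Omitted Proofs

### A.1 Proof of Lemma 2.2

Part (a) follows from the random-walk interpretations.

For (b), split each walk at its first visit to $z$. Since $g_{X\setminus\{z\}}\ge0$, we obtain
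$$g(x,y)\ge p_z(x)\,g(z,y).\tag{7}$$
This is equivalent to $\rho(x,y)\ge\rho(x,z)\rho(z,y)$.

For (c), we may assume $g_Y(x,y)>0$. Remove the vertices of $X\setminus Y$ one at a time. Just before removing $z$, write $\rho=\rho(x,y)\le1/e$. Let $a\le b$ be the two numbers $\rho(x,z)$ and $\rho(y,z)$, and put $q=ab/\rho$.

The removal multiplies $g(x,y)$ by $1-q$, and the two diagonal entries by $1-a^2$ and $1-b^2$. The triangle inequality gives $a\ge\rho b$, so $b^2\le q$. Also $a^2\le ab=\rho q$. Thus $\rho^2$ is multiplied by
$$\frac{(1-q)^2}{(1-a^2)(1-b^2)}\le\frac{1-q}{1-\rho q}\le(1-q)^{1-\rho}\le(1-q)^{1-1/e}.$$
The product of all the factors $1-q$ is at most $1/2$. So $\ell$ grows by at least $(1-1/e)(\ln2)/2>1/5$. ∎

### A.2 Proof of Proposition 2.4

Call a vertex set $R$ in an $N$-vertex graph *balanced* if its removal leaves components of size at most $2N/3$. If also $|R|\le N/6$, some union of these components has between $N/6$ and $N/2$ vertices. Hence every balanced set in an expander has size at least $\alpha N/6$.

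The first three classes are closed under minors. Their $N$-vertex members have balanced sets of the following sizes:

- $k+1$ for treewidth $k$;
- $O(\sqrt{(k+1)N})$ for genus $k$ [9, 10];
- $O(h\sqrt{N\log N})$ in the absence of a $K_h$ minor [11].

Comparing these sizes with $\alpha N/6$ gives the bounds.

Now let $G$ have $c$ crossings, and take a minor with $N$ branch sets. Delete all other vertices, turn each crossing into a vertex, and contract the uncrossed edges inside branch sets. The branch sets fall into at most $N+2c$ pieces, so we obtain a planar graph with at most $N+3c$ vertices.

Give weight one to one piece of each branch set. By [9], there is a weight-balanced separator of size $O(\sqrt{N+c})$. Discard every branch set that owns a piece in this separator, or an end of an edge through a crossing in it. Each remaining branch set lies in one component, and adjacent ones lie in the same component. So the minor has a balanced set of size $O(\sqrt{N+c})$. For an expander this forces $N=O(\sqrt{c+1})$. ∎

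### A.3 Proof of Lemma 3.3

Let $X_0$ be the component of $G[X]$ containing $x$ and $y$. By (S1), a set whose center is outside $X_0$ is disjoint from $X_0$, so we ignore such sets.

**Step 1: the path.** Put
$$a=\frac{g(x,\cdot)}{\sqrt{g(x,y)}},\qquad b=\frac{g(y,\cdot)}{\sqrt{g(x,y)}},\qquad J(u,v)=w_{uv}\big(a(u)b(v)-a(v)b(u)\big).$$
The functions $a,b$ are positive on $X_0$ and zero elsewhere. For $u\in X_0$,
$$\sum_vJ(u,v)=b(u)(La)(u)-a(u)(Lb)(u)=\mathbf 1_{u=x}-\mathbf 1_{u=y}.$$
So $J$ is a unit flow from $x$ to $y$. It moves in the direction of increasing $\theta=\ln(b/a)$, and is therefore acyclic. A path decomposition gives a random path $P_{xy}$ that uses each edge $e$ with probability $|J(e)|$. If $x=y$, the path is a single vertex.

View each edge of $G[X_0]$ as a unit interval. Extend $a$, $b$ and each $p_z$ linearly along it, and define $\theta=\ln(b/a)$ and $H=\sqrt{ab}$ pointwise. Primes denote derivatives along edges. Write
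$$\int F=\sum_{e\in G[X_0]}w_e\int_0^1F\,dt,\qquad\|F\|^2=\int F^2.$$
On an edge oriented from $u$ to $v$, we have $w_{uv}H^2\theta'=w_{uv}(ab'-a'b)=J(u,v)$. Hence
$$\|H\theta'\|^2=\sum_{uv}J(u,v)(\theta(v)-\theta(u))=\theta(y)-\theta(x)=2\ell(x,y).$$
For any function $\omega\ge0$ on the edges, Cauchy–Schwarz gives
$$\mathbb E\int_{P_{xy}}\omega\,dt=\int H^2|\theta'|\,\omega\le\sqrt{2D}\,\|H\omega\|.\tag{8}$$

**Step 2: a Hardy inequality.** We use the classical argument for positive superharmonic functions. Fix $z\in X_0$ and write $p=p_z$. Let $k_u$ be the total weight of the edges from $u$ to $V\setminus X$. Then
$$\|p'\|^2+\sum_{u\in X_0}k_up(u)^2=p^TLp=1/g(z,z).$$
Since $La\ge0$ on $X_0$, summation by parts gives
$$\int a'\,(p^2/a)'=\sum_{u\in X_0}\frac{p(u)^2}{a(u)}\big((La)(u)-k_ua(u)\big)\ge-\sum_{u\in X_0}k_up(u)^2.$$
The integrand on the left is $2p'(pa'/a)-(pa'/a)^2$, which is at most $2p'^2-\frac12(pa'/a)^2$. Thus $\|pa'/a\|^2\le4/g(z,z)$. The same holds for $b$. Since $H'/H=(a'/a+b'/b)/2$,
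$$\|p'\|+\|pH'/H\|\le3/\sqrt{g(z,z)}.\tag{9}$$

**Step 3: a length function.** Write $p_i=p_{z_i}$ and $Q=\sum_iq_{xy}(z_i)$. Define
$$\phi_i=\frac{H(z_i)\,p_i}{H},\qquad\omega_i=\phi_i\left(\Big|\frac{p_i'}{p_i}\Big|+\Big|\frac{H'}H\Big|\right),\qquad\omega=\max_i\omega_i.$$
Then $\omega\ge|\phi_i'|$ and $\omega\ge\phi_i|(\ln p_i)'|$ for every $i$. Since $H(z)^2=q_{xy}(z)g(z,z)$, inequality (9) gives $\|H\omega_i\|^2\le9q_{xy}(z_i)$. Therefore
$$\|H\omega\|\le3\sqrt Q.\tag{10}$$

By (7), $H(z_i)\ge p_u(z_i)H(u)$ for every vertex $u\in X_0$. So (S1) gives
$$\phi_i(u)\ge\rho(u,z_i)^2\ge e^{-3}\qquad(u\in Z_i).$$
At the start of the path, $H(x)^2=g(x,x)$. Hence $\phi_i(x)=\rho(x,z_i)\sqrt{q_{xy}(z_i)}\le\sqrt Q$.

**Step 4: counting visits.** The sets $Z_i$ are disjoint by (S2). Suppose the path meets $N\ge1$ of them, and mark one vertex of the path in each. The segment from $x$ to the first mark has $\omega$-length at least $e^{-3}-\sqrt Q$.

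Consider a segment between consecutive marks. Name its ends $u\in Z_i$ and $v\in Z_j$ as in (S2). There are two cases.

- If $\phi_i$ falls below $e^{-3}/2$ on the segment, its $\omega$-length is at least $e^{-3}/2$, because $\omega\ge|\phi_i'|$.
- Otherwise its $\omega$-length is at least $\frac12e^{-3}|\ln p_i(u)-\ln p_i(v)|\ge\frac12e^{-3}\Delta$.

Consequently $\frac12e^{-3}\Delta N\le\sqrt Q+\int_{P_{xy}}\omega\,dt$, and this also holds when $N=0$. Taking expectations and using (8) and (10),
$$\mathbb EN\le\frac{2e^3}{\Delta}\big(1+3\sqrt{2D}\big)\sqrt Q\le\frac{220}\Delta\sqrt{DQ}.\qquad∎$$

### A.4 Proof of Lemma 3.4

Put $F(Z)=\Pr[P\cap Z\ne\emptyset]$. For any partition of $X$, the probability $p_\cap$ is at most the sum of $F(Z)^2$ over its parts. We construct a partition by ball carving with decreasing radii, in the style of Seymour's region growing [23].

Let $T=\lceil\log_2n\rceil$, $\Delta=1/T$ and $r_j=1-j\Delta$. Define the *level* of $u$ to be $\lfloor\ln g(u,u)\rfloor$, and let
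$$B(z,r)=\{u\in X:\ u\text{ has the same level as }z,\ \ p_z(u)\ge e^{-r}\}.$$
Start with $R=X$ and run phases $j=1,\dots,T$. In phase $j$, while some $z\in X$ satisfies $F(B(z,r_j)\cap R)>2^{-j}$, do the following:

- Record $B(z,r_j)\cap R$ as a *core* with center $z$.
- Make $B(z,r_{j-1})\cap R$ a part of the partition, and remove it from $R$.

After phase $T$, make each remaining vertex a singleton part.

Every part created in phase $j$ has $F\le2^{1-j}$. This is trivial for $j=1$, and otherwise holds because phase $j-1$ has ended. Every final singleton has $F\le2^{-T}\le1/n$, since $u\in B(u,0)$.

We claim that the cores of phase $j$ whose levels have a given residue modulo $3$ form a $\Delta$-separated family. For $u$ in a core with center $z$,
$$\rho(u,z)^2=p_z(u)^2\,g(z,z)/g(u,u)\ge e^{-3},$$
which is (S1). For (S2), take two of these cores.

- Suppose their levels agree, and let $z$ be the center of the earlier one. Then $p_z\ge e^{-r_j}$ on that core. The later core survived the removal of $B(z,r_{j-1})$, so $p_z<e^{-r_j-\Delta}$ on it.
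- Suppose their levels differ, and let $z$ be the center with the higher level. Then $p_z\ge e^{-1}$ on its core. The levels differ by at least $3$, so each $v$ in the other core has $p_z(v)\le g(v,v)/g(z,z)<e^{-2}$.

This proves the claim. If the family has $k$ cores, Lemma 3.3 and Jensen's inequality give
$$k\,2^{-j}\le220\,T\sqrt{Dk\bar q},\qquad\text{so}\qquad k\,4^{-j}\le220^2\,T^2D\bar q.$$
Summing over the three residues and the $T$ phases, and adding the singletons,
$$p_\cap\le12\cdot220^2\,T^3D\bar q+1/n.$$
Finally, $q_{xy}(x)=1$ and (2) imply $\bar q\ge1/(8n)$. So the last term is at most $8\bar q$. ∎

### A.5 Proof of Lemma 3.5

Put $K=2^{16}$, $\mu=2^{-12}$ and $k=\lfloor1/(2^{10}Kp_\cap)\rfloor$. Since $\xi\ge1$, we may assume $k\ge2^{14}$. We construct an expander minor with more than $\mu k$ vertices.

**Step 1: sampling.** Draw $x_1,\dots,x_k$ independently from $\nu$. Create $Kk$ *links*. Each link $e$ has two independent uniform ends $i,j\in[k]$ and a fresh vertex $y_e\sim\nu$. It also has two *arms*: freshly sampled paths $P_{x_iy_e}$ and $P_{x_jy_e}$. An arm is empty if its pair is outside $\Pi$.

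Call two arms *unrelated* if they belong to different links and start at different indices. Given the ends of all links, two unrelated arms are independent copies of $P$.

Keep a link if its ends differ, both its arms are nonempty, and neither arm meets an unrelated arm. By (2) and Cauchy–Schwarz, the first two conditions hold with probability at least $(1-1/k)/64$. The third fails with probability at most $4Kkp_\cap\le2^{-8}$. So each link is kept with probability at least $2^{-7}$. It follows that, with probability at least $2^{-8}$, at least $2^{-8}Kk$ links are kept.

Next fix a partition of $[k]$ into a set $R$ of size at most $\mu k$ and at most $1/\mu+1$ groups of size at most $2\mu k$. Call a link *local* if it has an end in $R$ or both ends in one group. The links are local independently, each with probability at most $4\mu=2^{-10}$. By Chernoff's bound, the probability of at least $2^{-9}Kk$ local links is at most $e^{-21k}$. There are at most $e^{9k}$ such partitions.

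We can therefore fix an outcome in which, for every such partition, some kept link is not local. Let $\Gamma$ be the simple graph on $[k]$ formed by the kept links.

**Step 2: an expander in $\Gamma$.** Suppose that no induced subgraph on more than $\mu k$ vertices is an expander. Start with the single piece $[k]$ and $R=\emptyset$. While some piece has more than $\mu k$ vertices, choose a set $A$ of at most half its vertices with fewer than $\alpha|A|$ outside neighbors in the piece. Move these neighbors to $R$, and split what is left of the piece into $A$ and the remainder.

Each vertex lies in such a set $A$ at most $12$ times, so $|R|\le12\alpha k\le\mu k$. Merge the final pieces into groups of size between $\mu k$ and $2\mu k$, with at most one smaller group. Every kept link is now local, a contradiction. So $\Gamma$ contains an expander $\Gamma'$ with more than $\mu k\ge4$ vertices.

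**Step 3: $\Gamma'$ is a minor of $G$.** Choose one kept link for each edge of $\Gamma'$. Since $\Gamma'$ is connected and has more than two vertices, each edge $ij$ has an end, say $j$, of degree at least two. The vertex $x_j$ lies on an arm of another link, and that arm is unrelated to the arm from $i$ of the link $ij$. Hence $x_j$ is not on the arm from $i$.

The two arms of the link meet at $y_e$. Cut the arm from $j$ just before it first meets the arm from $i$. The two arms are now nonempty, disjoint and joined by an edge.

Let $V_i$ be the union of the resulting arms from index $i$. It is connected, because all these arms contain $x_i$. The sets $V_i$ are disjoint, because two arms from different indices are either unrelated or belong to the same link. They are the branch sets of a $\Gamma'$ minor. Thus $\xi>\mu k=\Omega(1/p_\cap)$. ∎

### A.6 Proof of Lemma 3.7

We first show that Algorithm 1 achieves $\Pr[\ell_Y\le D]\le1/4$ with high probability. For the existence statement, all quantities can be computed exactly, so the weights are unrestricted.

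**Step 1: the initial samples.** Let $S_0$ consist of $240$ samples from $\nu$, and let $y$ be one more. For fixed $x$, the value $\rho_{U\setminus S_0}(x,y)^2$ is at most the probability that a walk from $x$ hits $y$ strictly before every other sample. By symmetry, the expectation of this probability is at most $1/241$. Hence
$$\mathbb E_{S_0}\Pr_{x,y}[\ell_{U\setminus S_0}(x,y)<1]\le e^2/241<1/32.$$
With probability at least $1/2$, the inner probability is at most $1/16$. Line 1 uses $O(\log n)$ such batches. By Lemma 2.2(a), with high probability $\Pr[\ell_Y<1]\le1/16$ after line 1.

**Step 2: one round.** Let $\Phi(Y)\in[0,1]$ be the expectation in (3) with its numerator replaced by $g_Y(x,y)$. By Lemma 2.2, $\sigma_Y(z)=\Phi(Y)-\Phi(Y\setminus\{z\})$, and scores do not increase during the round.

The terms averaged in (3) lie in $[0,1]$. By Chernoff's bound, with high probability each pruning step keeps all vertices of $Z$ with score at least $\gamma/4$ and deletes all those with score below $\gamma/16$.

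Consider one batch of $b=\lceil32/\gamma\rceil$ removals, producing sets $Y_0\supseteq\dots\supseteq Y_b$. Then
$$1\ge\mathbb E[\Phi(Y_0)-\Phi(Y_b)]=\sum_{i<b}\mathbb E\Big[\frac1{|Z|}\sum_{z\in Z}\sigma_{Y_i}(z)\Big]\ge b\,\mathbb E\Big[\frac1{|Z|}\sum_{z\in Z}\sigma_{Y_b}(z)\Big].$$
So in expectation at most half of $Z$ still has score at least $\gamma/16$. After $O(\log n)$ batches, $Z$ is empty with high probability. All scores are then below $\gamma/4$.

At that point, put
$$\Pi=\{(x,y):\ \ell_Y(x,y)\le D,\ \ g_Y(x,y)\ge g_X(x,y)/2\}.$$
On $\Pi$ we have $\ell_X\le D$, so the denominator in (3) is at most $2g_X(x,y)\le4g_Y(x,y)$. With $q$ computed in $Y$, every $z\in Y$ therefore satisfies
$$\mathbb E[q_{xy}(z)\mathbf 1_\Pi]\le4\sigma_Y(z)<\gamma.$$
Theorem 3.6, applied to $Y$, shows that $\Pi$ has probability less than $1/8$.

**Step 3: all rounds.** Suppose that $\Pr[\ell_Y\le D]>1/4$ at the end. Let $\Pi^*$ consist of the pairs with $\ell\ge1$ after line 1 and $\ell\le D$ at the end. It has probability more than $3/16$.

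By Step 2, each round halves $g$ on a subset of $\Pi^*$ of probability more than $1/16$. By Lemma 2.2(c), the round increases $\mathbb E[\ell\,\mathbf 1_{\Pi^*}]$ by more than $1/80$. After $\lceil80D\rceil$ rounds this expectation exceeds $D$, a contradiction.

The number of landmarks is $O(D\gamma^{-1}\log n)=O(\xi D^2\log^4n)$.

**Step 4: implementation.** For each sampled pair, compute the columns of $g_X$ and $g_Y$ at $x$ and $y$ by (T1), with error $\gamma e^{-D}/\mathrm{poly}(nW)$. Estimate the values $g_Y(z,z)$ by (T2). The denominator in (3) is at least $e^{-D}/(nW)$. So every term is obtained, for all $z$ at once, within a factor $1.2$ and an additive error $\gamma/1000$. This preserves the pruning guarantee of Step 2. There are $\tilde O(\xi D^2)$ solves, each taking $\tilde O(Dm_U)$ time.

If $\xi$ is unknown, try the guesses $1,2,4,\dots$ with $D+1$ in place of $D$. After each trial, compute $\ell_Y$ for $O(\log n)$ random pairs by (T1). With high probability, this distinguishes $\Pr[\ell_Y\le D+1]\le1/4$ from $\Pr[\ell_Y\le D]>1/3$. The search stops at a guess less than $2\xi$. ∎

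### A.7 Proof of Lemma 3.8

**(a)** The first assertion holds because $\eta\le1/2$. For the second, suppose the home of $x$ is $X_+$, and let $z\in X\setminus X_+$. By (7), every nonnegative combination $f$ of columns of $g$ satisfies $f(z)\ge p_x(z)f(x)$ and $f(x)\ge p_z(x)f(z)$. Apply the first inequality to $f_+$ and the second to $f_++f_-$. This gives
$$\psi_+(z)\ge\rho(x,z)^2\,\psi_+(x).$$
Since $\psi_+(z)\le3\eta/2$ and $\psi_+(x)\ge(1-\eta)/2$, we obtain $\rho(x,z)^2\le4\eta$.

**(b)** The contribution of $v$ to $(f_++f_-)(u)/\sqrt{g(u,u)}$ is $e^{\tau_v-\ell(u,v)}$, up to a factor $\sqrt{1.1}$. Call the vertex $v$ with the largest exponent the *winner* of $u$. Call $u$ *clear* if this exponent exceeds all the others by at least $\lambda$.

Condition on the identity of the winner and on all the other shifts. By memorylessness, the winning margin dominates an exponential variable of rate $\beta$. So $u$ fails to be clear with probability at most $\beta\lambda=\delta$.

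If $u$ is clear and its winner has sign $+$, then $\psi_-(u)\le2ne^{-\lambda}<\eta/2$. Hence $u\notin X_-$. The other sign is symmetric.

**(c)** The quantity $\nu(X_+)^2+\nu(X_-)^2$ is the expected number of children containing both of two independent samples $x,y$. This number is at most $2$. If $x,y\in X$ are both clear, it is the indicator that their winners have the same sign.

Except with probability $ne^{-\beta D/2}=\delta$, all shifts are at most $D/2$. In that case the winner $v$ of $u$ satisfies $\ell(u,v)\le\tau_v\le D/2$, so pairs with $\ell>D$ have different winners. The signs are independent of the shifts. The expectation is therefore at most
$$\tfrac12+\tfrac12\big(\tfrac13+\delta\big)+4\delta\le\tfrac34.$$

For the running time, all shifts are $O(D)$ with high probability, and $f_++f_-\ge1/\sqrt{2nW}$ on $X$. Two calls to (T1) with $\zeta=e^{-O(D)}/\mathrm{poly}(nW)$ give $\hat\psi_+$. ∎

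### A.8 Proof of Theorem 3.2

We may assume $\delta\ge1/n$, since otherwise $S=V$ meets the bound. Use the parameters $\epsilon/100$ and $\delta/100$ for $\eta$ and $\delta$ in (4). Then $D=O(\delta^{-1}\log n\log(n/\epsilon))$.

Fix a vertex $o$ and apply Lemma 3.7 to $U=V\setminus\{o\}$. Let $S$ be the resulting set together with $o$. It has the claimed size. Apply Algorithm 2, with exact values, to $X=V\setminus S$. Put
$$A=X\setminus X_-,\qquad B=X\setminus X_+,\qquad C=X_+\cap X_-.$$
Every $x\in A$ has home $X_+$, so Lemma 3.8(a) gives $\rho_X(x,y)^2\le\epsilon$ for all $y\in B$.

By Markov's inequality, $\max(\nu(A),\nu(B))>0.9$ has probability at most $0.75/0.81<0.93$, and $\nu(C)>\delta$ has probability at most $0.01$. So some outcome satisfies Definition 3.1. ∎

### A.9 Proof of Theorem 4.1

The tree has at most $2^{\Lambda+1}=\mathrm{poly}(n)$ nodes, so all subroutine calls succeed with high probability. In the estimates below, we stop the construction at the first failure.

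**Depth.** By Lemma 3.8(c), the expected sum of $|U|^2$ over the nodes of depth $j$ is at most $(3/4)^jn^2$. For a suitable $\Lambda=\Theta(\log n)$, all nodes of depth $\Lambda$ are empty with high probability. Every home path then ends at a node where its vertex is a landmark.

**Size.** Fix a vertex $u$. The nodes containing $u$ form a subtree, which we reveal in breadth-first order. By Lemma 3.8(b), each revealed node passes $u$ to both children with conditional probability at most $\delta$.

Suppose the subtree has at least $K\Lambda$ nodes. Its first $K\Lambda$ nodes form a tree with at least $K$ leaves, so at least $K-1$ of them branch. The number that branch is dominated by a binomial variable with mean $K/100$. Take $K=\Theta(\log n)$ and apply Chernoff's bound. With high probability, every vertex lies in $O(\log^2n)$ nodes.

Here $D=O(\log^2n\log(n/\epsilon))$. By Lemma 3.7, each node has $O(\xi\log^8n\log^2(n/\epsilon))$ landmarks. This gives the label size. If the entries are sorted by node and landmark, (6) is evaluated by merging two lists.

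**Error.** Consider a node on the home path of $x$ with $x\in X=U\setminus S$, and let $X'$ be the home of $x$. A walk counted by $g_X(x,y)$ but not by $g_{X'}(x,y)$ visits some $z\in X\setminus X'$. Therefore
$$0\le g_X(x,y)-g_{X'}(x,y)\le\sum_{z\in X\setminus X'}p^X_z(x)\,g_X(z,y).$$
Each term equals $\rho_X(x,z)\rho_X(z,y)\sqrt{g_X(x,x)g_X(y,y)}$. By Lemma 3.8(a), it is at most $2n\sqrt\eta$.

Now apply (5) along the home path. At its last node $x\in S$, so $g_X(x,y)=0$. For $g=g_{V\setminus\{o\}}$ we obtain
$$0\le g(x,y)-\tilde g(x,y)\le2\Lambda n^2\sqrt\eta=\epsilon/8.$$
By (1), the error in $\tilde r$ is at most $\epsilon/2$. All stored values lie in $[0,n]$, and (6) has at most $n\Lambda$ terms. So computing and rounding the entries within $\epsilon/\mathrm{poly}(n)$ adds at most $\epsilon/2$ to the error.

**Time.** At each node, the two subroutines take $\tilde O(\xi m_U)$ time. Each landmark $z$ needs two more solves. One gives $g_U(z,\cdot)$, and the other gives $\pi_z=\sum_vw_{vz}\,g_X(\cdot,v)$ on $X$. Every vertex lies in $O(\log^2n)$ nodes, so $\sum_Um_U=O(m\log^2n)$. The total time is $\tilde O(\xi m)$. ∎

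### A.10 Proof of Theorem 5.1

Let $V_1,\dots,V_\xi$ be the branch sets of an expander minor. Choose $t_i\in V_i$, and let $\nu$ be uniform on these vertices. Give weight $K=2n^3$ to the edges inside branch sets, and weight $1$ to all other edges.

For distinct $u,v\in V_i$, the expected number of unit edges traversed by a walk from $u$ before it hits $v$ is at most
$$2m\max_ag_{V\setminus\{v\}}(u,a)=2m\,r(u,v)\le2mn/K\le1/2.$$
So the walk reaches $v$ inside $V_i$ with probability at least $1/2$. Any given edge at the current vertex is taken next with probability at least $1/(nK)$.

Hence, if $V_i$ and $V_j$ are adjacent, a walk from $t_i$ reaches $t_j$ inside $V_i\cup V_j$ with probability at least $1/(8n^4)$. A round trip inside $V_i\cup V_j$ has probability at least $1/(64n^8)>n^{-15}$.

Let $S,A,B,C$ satisfy Definition 3.1. Let $R$ be the set of indices $i$ for which $t_i\in C$ or $V_i$ meets $S$. Then $|R|\le|S|+\alpha\xi/40$. The other indices form two classes, according to whether $t_i\in A$ or $t_i\in B$. Each class has at most $0.9\xi$ elements. By the round-trip bound, no edge of the minor joins the two classes.

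If $|R|\le\xi/20$, the smaller class has between $\xi/20$ and $\xi/2$ elements, and all its outside neighbors lie in $R$. So in every case $|R|\ge\alpha\xi/20$. This gives $|S|\ge\alpha\xi/40$. ∎

### A.11 Proof of Theorem 5.2

By Proposition 2.4, $G$ has a $K_h$ minor with $h=\Omega(\sqrt{\xi/\log\xi})$. Since $G$ is connected, we may enlarge the branch sets $V_0,\dots,V_{h-1}$ so that they cover $V$. Choose $t_i\in V_i$.

Give weight $n^{11}$ to the edges inside branch sets. For each pair $1\le i<j\le h-1$, select one edge between $V_i$ and $V_j$ and give it weight $1$ or $2$. Give weight $1$ to all other edges. This defines $2^{\binom{h-1}2}$ weightings.

Let $\bar r$ denote RD after contracting the branch sets. Then
$$\bar r(i,j)\le r(t_i,t_j)\le\bar r(i,j)+n^{-10}.$$
The left inequality is Rayleigh monotonicity. For the right one, lift the unit electric flow by routing it along a spanning tree of each branch set. Each tree edge carries at most one unit, so the added energy is at most $n\cdot n^{-11}$.

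Suppose two weightings give the same labels to $t_0,\dots,t_{h-1}$. Their values of $\bar r$ then differ by at most $3n^{-10}$. Let $M,M'$ be the two contracted Laplacians with row and column $0$ removed. We have
$$M^{-1}(i,j)=\tfrac12\big(\bar r(i,0)+\bar r(j,0)-\bar r(i,j)\big),$$
so the two inverses differ by at most $4.5n^{-10}$ in each entry. Also $\|M\|,\|M'\|\le4m\le2n^2$. Thus
$$\|M-M'\|=\|M(M'^{-1}-M^{-1})M'\|\le4n^4\cdot n\cdot4.5n^{-10}<1.$$
Both matrices have integer entries, so they are equal, and the two weightings coincide.

Distinct weightings therefore need distinct tuples of $h$ labels. If every label has at most $b$ bits, then $h(b+1)\ge\binom{h-1}2$. Hence $b\ge h/2-3$. ∎
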